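\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\typ}{{\bullet}}
\newcommand{\KB}{\mathcal{KB}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Lang}{\mathcal{L}}
\newcommand{\Ord}{\mathcal{O}}
\newcommand{\Cn}{\mathit{Cn}}
\newcommand{\Mod}{\mathit{Mod}}
\newcommand{\Th}{\mathit{Th}}
\newcommand{\Up}{\mathit{Up}}
\newcommand{\Sk}{\mathit{Sk}}
\newcommand{\LM}{\mathrm{LM}}
\newcommand{\PT}{\mathrm{PT}}
\newcommand{\LPT}{\mathrm{LPT}}
\newcommand{\rc}{\mathrm{rc}}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\view}[2]{#1\langle #2\rangle}
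\newcommand{\dn}{{\downarrow}}
\newcommand{\vle}{\trianglelefteq}
\newcommand{\vlt}{\vartriangleleft}
\newcommand{\fly}{\mathsf{f}}
\newcommand{\swim}{\mathsf{s}}

\title{On Distributive Entailment for Propositional Typicality Logic:\\ Representation and Uniqueness Theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Propositional Typicality Logic (PTL) has an operator that picks out the most typical situations satisfying a sentence. Booth, Casini, Meyer and Varzinczak showed that the natural postulates for PTL entailment are jointly inconsistent, proposed LM-entailment and PT-entailment as two ways out, and asked for representation theorems. We prove such theorems for a finite vocabulary and the full language, in which typicality may be nested. We consider the cumulative operators that contain ranked entailment and that, on a conditional knowledge base, yield every sentence true in its rational closure model. On these we impose the rule of disjunction in the premises, three classically equivalent forms of which come apart in PTL. The weakest operator closed under reasoning by cases is exactly PT-entailment. The satisfiability-preserving operators satisfying Distribution are exactly those defined by families of linear orders extending one fixed order on pointed ranked models. The weakest distributive operator is new, and it is the only distributive one satisfying a common generalisation of Strict and Typical Entailment. LM-entailment is the only distributive one satisfying Conditional Rationality and Conditional Strict Entailment. For the third form, Conditionalisation, we also find the weakest operator, and deduce that this form excludes Strict Entailment.
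\end{abstract}

\section{Introduction}

Propositional Typicality Logic (PTL)~\cite{BMV12} makes typicality part of the object language: $\typ\alpha$ holds in the most typical situations in which $\alpha$ holds. It is interpreted in the ranked models of Lehmann and Magidor~\cite{LM92}, and it expresses the conditional ``if $\alpha$, then typically $\beta$'' of Kraus, Lehmann and Magidor (KLM)~\cite{KLM90} as $\typ\alpha\to\beta$. For sets of conditionals there is an accepted basic form of non-monotonic entailment, rational closure. The question is what should take its place in PTL.

Suppose we are talking about birds. Typical birds fly, typical non-flyers are typical swimmers, and every bird flies or swims. We would like to presume that flying birds, ducks included, are typical. We would also like to leave open that some birds do not fly. No single ranked model accommodates both ducks that are typical and birds that do not fly. Booth, Casini, Meyer and Varzinczak~\cite{BCMV19} turned a conflict of this kind into an impossibility theorem, and recommended two forms of entailment. \emph{LM-entailment} satisfies Rational Monotonicity, but here it concludes that all birds fly. \emph{PT-entailment} draws no unwarranted classical conclusions, but here it does not conclude that flying birds are typical.

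Both are defined by choosing an order on models, and nothing known so far explains why these orders should be the right ones. Booth et al.\ conjectured that their postulates capture two distinct forms of entailment, and left open whether this can be made precise by representation theorems.

In this paper we show that it can, once their postulates are supplemented by KLM's rule (Or), applied to knowledge bases: what follows from each of two knowledge bases follows from their disjunction. We work, as they do, with a finite vocabulary and a language that allows nested typicality. By an \emph{extension of rational closure} we mean a cumulative operator that contains ranked entailment and that, given a conditional knowledge base, yields every sentence true in its rational closure model. The rule (Or) has three forms in PTL, in increasing order of strength Cases, Distribution and Conditionalisation. For extensions of rational closure we prove the following.
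\begin{enumerate}
\item The weakest one satisfying Cases is PT-entailment (Theorem~\ref{thm:PT}).
\item Those that satisfy Distribution and preserve satisfiability are exactly the operators defined by families of linear extensions of one explicit partial order (Theorem~\ref{thm:rep}).
\item The weakest distributive one is a new operator, \emph{LPT-entailment}. It is the only distributive one satisfying a common generalisation of the postulates of Strict and Typical Entailment (Theorems~\ref{thm:LPT} and~\ref{thm:LPTunique}). In the example it concludes that flying birds are typical, and does not conclude that all birds fly.
\item LM-entailment is the only distributive one satisfying Conditional Rationality and Conditional Strict Entailment (Theorem~\ref{thm:LM}).
\item The weakest one satisfying Conditionalisation is a slight weakening of LM-entailment, and none of them satisfies both Conditionalisation and Strict Entailment (Theorem~\ref{thm:cond}).
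\end{enumerate}
So each side of the impossibility theorem has a canonical form of entailment. One is LM-entailment, as conjectured. The other is a proper strengthening of PT-entailment.

Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:problem} states the postulates. Section~\ref{sec:views} determines the structure of PTL theories. Sections~\ref{sec:PT} to~\ref{sec:LM} treat, in turn, PT-entailment, LPT-entailment, the representation theorem and LM-entailment. Section~\ref{sec:sense} compares the three rules, and Sections~\ref{sec:related} and~\ref{sec:conclusion} contain related work and conclusions. Two longer proofs are in the appendix.

\section{Logical preliminaries}\label{sec:prelim}

We fix a finite set of at least two atoms. $\Lang$ is the set of propositional sentences and $\U$ is the set of valuations. For $v\in\U$, the sentence $\bar v\in\Lang$ is true at $v$ and nowhere else.

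\subsection{Propositional Typicality Logic}

The language $\Lang^\typ$ is generated from the atoms by the Boolean connectives and the unary operator $\typ$. A \emph{ranked interpretation} is a function $R:\U\to\mathbb N\cup\{\infty\}$ whose finite values form an initial segment of $\mathbb N$. We write it as the list $(L_0,\dots,L_{n-1})$ of its non-empty \emph{layers} $L_i=R^{-1}(i)$, allowing $n=0$. The valuations of finite rank are \emph{possible}, and they form the set $\U^R$.

Truth at $v\in\U^R$ is classical for atoms and Boolean connectives. The sentence $\typ\alpha$ is true at $v$ if $\alpha$ is true at $v$ and at no $u$ with $R(u)<R(v)$. We write $R\Vdash\alpha$ if $\alpha$ is true throughout $\U^R$. A \emph{knowledge base} is a set $\KB\subseteq\Lang^\typ$, and $\Mod(\KB)$ is its set of models. It is \emph{satisfiable} if it has a model with $\U^R\neq\emptyset$. Its \emph{ranked consequences} $\Cn_0(\KB)$ are the sentences that hold in all its models.

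\subsection{Rational closure, LM-entailment and PT-entailment}

We write $R\leq R'$ if $R(u)\leq R'(u)$ for all $u\in\U$. A sentence is \emph{PT-entailed} by $\KB$ if it holds in every $\leq$-minimal model of $\KB$.

The \emph{LM-minimum} of $\KB$ is the model that, compared with any other model, has the larger layer with respect to inclusion at the first rank where the two differ. (Section~\ref{sec:views} includes a proof that it exists.) A sentence is \emph{LM-entailed} if it holds in the LM-minimum. The two operators are written $\Cn_\PT$ and $\Cn_\LM$.

A knowledge base is \emph{conditional} if it consists of sentences $\typ\alpha\to\beta$ with $\alpha,\beta\in\Lang$. We use the following standard fact.

\begin{observation}[{\cite{Pearl90}; \cite[Theorems 1 and 2]{GGOP15}; \cite[Proposition 6.1]{BCMV19}}]\label{obs:rc}
A conditional knowledge base $\KB$ has a $\leq$-least model $R^\rc_\KB$. This is its LM-minimum, and the conditionals that hold in it form the rational closure of $\KB$.
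\end{observation}

\section{The representation problem for PTL}\label{sec:problem}

An \emph{operator} $\Cn$ maps knowledge bases to sets of sentences. It is \emph{weaker} than $\Cn'$ if $\Cn(\KB)\subseteq\Cn'(\KB)$ for all $\KB$. We keep the numbering of the postulates in~\cite{BCMV19}. Knowledge bases are universally quantified in them, and $\alpha,\beta$ range over $\Lang$.
\begin{description}
\item[P1] $\KB\subseteq\Cn(\KB)$. \hfill(Inclusion)
\item[P2] If $\KB\subseteq\KB'\subseteq\Cn(\KB)$, then $\Cn(\KB')=\Cn(\KB)$. \hfill(Cumulativity)
\item[P3] $\Cn_0(\KB)\subseteq\Cn(\KB)$. \hfill(Ampliativeness)
\item[P4] $\Cn$ is not monotonic. \hfill(Defeasibility)
\item[P5] The conditionals $\typ\alpha\to\beta$ in $\Cn(\KB)$ form a rational relation in the sense of~\cite{LM92}. \hfill(Conditional Rationality)
\item[P6] $\Cn(\KB)$ is the set of sentences that hold in one ranked interpretation. \hfill(Single Model)
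\item[P7] For conditional $\KB$, the conditionals in $\Cn(\KB)$ are those that hold in $R^\rc_\KB$. \hfill(Respects Rational Closure)
\item[P8] $\alpha\in\Cn(\KB)$ iff $\alpha\in\Cn_0(\KB)$. \hfill(Strict Entailment)
\item[P9] The same, for conditional $\KB$. \hfill(Conditional Strict Entailment)
\item[P10] $\typ\top\to\alpha\in\Cn(\KB)$ iff $\typ\top\to\alpha\in\Cn_0(\KB)$. \hfill(Typical Entailment)
\end{description}
P6 implies P5, and P7 implies P4. The part of P5 that we shall use is Rational Monotonicity (RM): for $\alpha,\beta,\gamma\in\Lang$, if $\typ\alpha\to\gamma$ is entailed and $\typ\alpha\to\neg\beta$ is not, then $\typ(\alpha\wedge\beta)\to\gamma$ is entailed.

Booth et al.\ show that no operator satisfies all ten postulates. LM-entailment satisfies all but P8, and PT-entailment all but P5 and P6. Neither list determines its operator (Section~\ref{sec:sense}), so something has to be added.

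To begin with, P7 says nothing about conclusions that are not conditionals. Yet the motivating example of~\cite{BCMV19} asks that ``typical penguins are typical birds'' follow from a conditional knowledge base. The next postulate covers such conclusions. All three operators defined in~\cite{BCMV19} satisfy it.
\begin{description}
\item[P11] For conditional $\KB$, every $\alpha\in\Lang^\typ$ with $R^\rc_\KB\Vdash\alpha$ belongs to $\Cn(\KB)$. \hfill(Extends Rational Closure)
\end{description}

\begin{definition}[Extension of rational closure]
An operator is an \textbf{extension of rational closure} if it satisfies P1, P2, P3 and P11.
\end{definition}

More importantly, P1--P3 are the analogue for knowledge bases of KLM's cumulative logic. The rule that turns cumulative logic into preferential logic is missing. It can be stated in three ways, the second and third of which are standard~\cite{Mak94,FL93}.
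\begin{description}
\item[Cases] If $\Mod(\KB)=\Mod(\KB_1)\cup\dots\cup\Mod(\KB_m)$, then\\ $\Cn(\KB_1)\cap\dots\cap\Cn(\KB_m)\subseteq\Cn(\KB)$.
\item[Distribution] $\Cn(\KB)\cap\Cn(\KB')\subseteq\Cn\big(\Cn_0(\KB)\cap\Cn_0(\KB')\big)$.
\item[Conditionalisation] $\Cn(\KB\cup\KB')\subseteq\Cn_0\big(\Cn(\KB)\cup\KB'\big)$.
\end{description}
Over classical logic with finitely many atoms, these are equivalent for cumulative operators. An operator satisfying Distribution is called \emph{distributive}.

Finally, P8 and P10 have a common rationale. Presuming things to be more typical cannot remove a counterexample to a propositional sentence $\alpha$, or to $\typ\top\to\alpha$. It should therefore give no support to these sentences. Call $\alpha\in\Lang^\typ$ \emph{inert} if, whenever $\alpha$ is false at $v\in\U^R$ in $R$ and $R'\leq R$, it is also false at $v$ in $R'$. The following postulate implies both P8 and P10.
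\begin{description}
\item[P12] For inert $\alpha$, $\alpha\in\Cn(\KB)$ iff $\alpha\in\Cn_0(\KB)$.\\ \mbox{}\hfill(Generalised Strict Entailment)
\end{description}

\section{The structure of PTL theories}\label{sec:views}

Truth at a valuation depends only on what lies strictly below it. This suggests working with the following pointed models.

\begin{definition}[View]
A \textbf{view} is a tuple $\sigma=(L_0,\dots,L_{k-1};v)$, where $k\geq0$, the \emph{layers} $L_i$ are pairwise disjoint non-empty subsets of $\U$, and the valuation $v$ lies in none of them. Its \emph{subject} is $v$ and its \emph{rank} is $k$.
\end{definition}

If $R=(L_0,\dots,L_{n-1})$ and $v\in L_k$, we put $\view Rv=(L_0,\dots,L_{k-1};v)$, and we let $V(R)=\{\view Rv\mid v\in\U^R\}$. Conversely, a view $\sigma=(L_0,\dots,L_{k-1};v)$ gives the ranked interpretation $R_\sigma=(L_0,\dots,L_{k-1},\{v\})$.

We write $\dn\sigma=V(R_\sigma)$, and $\tau\sqsubseteq\sigma$ if $\tau\in\dn\sigma$. Thus $\tau\sqsubseteq\sigma$ iff $\tau=\sigma$ or $\tau=(L_0,\dots,L_{j-1};u)$ for some $j<k$ and $u\in L_j$. This is a partial order on the finite set of views. Note that $\sigma$ is the only member of $\dn\sigma$ with subject $v$. A set $A$ of views is \emph{closed} if $\dn\sigma\subseteq A$ for all $\sigma\in A$. Every $V(R)$ is closed, as are unions and intersections of closed sets. We call $R$ a \emph{model} of $A$ if $V(R)\subseteq A$.

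\begin{lemma}\label{lem:local}
The truth value of a sentence at $v$ in $R$ depends only on $\view Rv$. For each view $\sigma$ there is a sentence $\delta_\sigma$ that is true at $\sigma$ and at no other view.
\end{lemma}
\begin{proof}
The first claim follows by induction on sentences, since $\view Rv$ determines the views of all valuations below $v$.

For the second, put $N_0=\typ\top$ and $N_{i+1}=\typ\neg(N_0\vee\dots\vee N_i)$. Then $N_i$ is true exactly at rank $i$. Let $\sigma=(L_0,\dots,L_{k-1};v)$ and $\theta_{u,j}=\neg\typ\big(\bar v\vee(\bar u\wedge N_j)\big)$. If $v$ has rank $k>j$, then $\theta_{u,j}$ is true at $v$ iff $u$ has rank $j$. So we can take
\[
\delta_\sigma=\bar v\wedge N_k\wedge\bigwedge_{j<k}\Big(\bigwedge_{u\in L_j}\theta_{u,j}\wedge\bigwedge_{u\notin L_j}\neg\theta_{u,j}\Big).\qedhere
\]
\end{proof}

Let $\sem\KB=\{\sigma\mid R_\sigma\in\Mod(\KB)\}$, and let $\Th(A)$ be the set of sentences true at all views in $A$. By the first claim of the lemma, $\sem\KB$ is closed, it has the same models as $\KB$, and $\Cn_0(\KB)=\Th(\sem\KB)$. By the second, $\sem{\Th(A)}=A$ for closed $A$. Hence $\Th$ is an inclusion-reversing bijection from the closed sets to the theories of ranked entailment. Moreover
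\begin{equation}\label{eq:lattice}
\sem{\KB\cup\KB'}=\sem\KB\cap\sem{\KB'},\qquad \Th(A)\cap\Th(B)=\Th(A\cup B).
\end{equation}

\begin{example}
Nesting is essential in Lemma~\ref{lem:local}. Let $a,b,c$ be distinct valuations. The sentence $\bar c\to N_1$ holds in $(\{a,b\},\{c\})$ and in $(\{a\},\{b\})$, but not in $(\{a\},\{b\},\{c\})$. The truth of a sentence without nesting depends only on the valuation and the \emph{set} of valuations below it. So any such sentence that holds in the first two interpretations holds in the third. The normal form theorem of~\cite[Section 5]{BCMV19} therefore does not hold for nested sentences over a fixed vocabulary. We do not rely on it.
\end{example}

The LM-minimum can be read off a closed set $A$. Put
\begin{equation}\label{eq:greedy}
G_i=\{v\mid (G_0,\dots,G_{i-1};v)\in A\},
\end{equation}
and stop at the first $n$ with $G_n=\emptyset$. Then $G^A=(G_0,\dots,G_{n-1})$ is a model of $A$. If another model first differs from it at rank $j$, its layer there is a proper subset of $G_j$. So $G^A$ is the LM-minimum.

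We can now translate the postulates. A \emph{choice function} is a map $F$ from closed sets to closed sets such that $F(A)\subseteq A$ and
\begin{equation}\tag{Cum}
F(A)\subseteq B\subseteq A\quad\text{implies}\quad F(B)=F(A).
\end{equation}

\begin{lemma}\label{lem:dictionary}
The equation $\Cn(\KB)=\Th(F(\sem\KB))$ defines a bijection between choice functions and operators satisfying P1--P3. Weaker operators correspond to pointwise larger choice functions, and the other postulates translate as follows.
\begin{itemize}
\item P11: $F(\sem\KB)\subseteq V(R^\rc_\KB)$ for conditional $\KB$.
\item Cases: if $A_1,\dots,A_m\subseteq A$ and each model of $A$ is a model of some $A_i$, then $F(A)\subseteq\bigcup_iF(A_i)$.
\item Distribution: $F(A\cup B)\subseteq F(A)\cup F(B)$.
\item Conditionalisation: $F(A)\cap B\subseteq F(A\cap B)$.
\end{itemize}
Given P1--P3, Conditionalisation implies Distribution, and Distribution implies Cases.
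\end{lemma}
\begin{proof}
Assume P1--P3. From $\KB\subseteq\Cn_0(\KB)\subseteq\Cn(\KB)$ we get $\Cn(\KB)=\Cn(\Th(\sem\KB))$. Also
\[
\Cn(\KB)\subseteq\Cn_0(\Cn(\KB))\subseteq\Cn(\Cn(\KB))=\Cn(\KB).
\]
So $F(A)=\sem{\Cn(\Th(A))}$ is the unique map on closed sets satisfying the equation. P1 gives $F(A)\subseteq A$. If $F(A)\subseteq B\subseteq A$, then $\Th(A)\subseteq\Th(B)\subseteq\Cn(\Th(A))$, and P2 gives (Cum).

Conversely, let $F$ be a choice function. P1 and P3 follow from $F(A)\subseteq A$. The hypothesis of P2 gives $F(\sem\KB)\subseteq\sem{\KB'}\subseteq\sem\KB$, so P2 follows from (Cum).

The four translations follow from~\eqref{eq:lattice}. Conditionalisation gives $F(A\cup B)\cap A\subseteq F(A)$ and $F(A\cup B)\cap B\subseteq F(B)$, hence Distribution. The hypothesis of Cases implies $A=\bigcup_iA_i$, so Distribution implies Cases.
\end{proof}

From now on we apply the same terminology to an operator and to its choice function.

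\section{PT-entailment}\label{sec:PT}

P11 constrains an operator only on conditional knowledge bases. The main step of this section is to show that, with Cases, the constraint spreads to every knowledge base that has a $\leq$-least model.

For a ranked interpretation $G$, let $\Up(G)=\{\sigma\mid G\leq R_\sigma\}$. This set is closed, and its models are exactly the $R$ with $G\leq R$.

\begin{lemma}\label{lem:domination}
Let $F$ be an extension of rational closure satisfying Cases. If $A$ is closed and $V(G)\subseteq A\subseteq\Up(G)$, then $F(A)\subseteq V(G)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:domination}.
\end{proof}

\begin{theorem}\label{thm:PT}
PT-entailment is the weakest extension of rational closure satisfying Cases.
\end{theorem}
\begin{proof}
PT-entailment is given by $F_\PT(A)=\bigcup V(G)$, where $G$ ranges over the $\leq$-minimal models of $A$. If $F_\PT(A)\subseteq B\subseteq A$, every minimal model of $A$ is a model of $B$. By finiteness, $A$ and $B$ then have the same minimal models, which gives (Cum). P11 follows from Observation~\ref{obs:rc}. Cases holds because a minimal model of $A$ is minimal for each $A_i\subseteq A$ of which it is a model.

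Now let $F$ be any extension of rational closure satisfying Cases, and let $A$ be closed. For each minimal model $G$ of $A$, Lemma~\ref{lem:domination} gives $F(A\cap\Up(G))\subseteq V(G)$. Every model of $A$ is a model of one of the sets $A\cap\Up(G)$. By Cases, $F(A)\subseteq F_\PT(A)$.
\end{proof}

The postulates involved are all axioms or closure rules for the entailment relation. The theorem is therefore a completeness result: $\KB$ PT-entails $\alpha$ iff this can be derived from P1, P3 and P11 by Cumulativity and Cases.

\section{LPT-entailment}\label{sec:LPT}

Distribution leads to a local presumption of typicality (LPT), in which we minimise the view of each valuation separately.

For $\sigma=(L_0,\dots,L_{k-1};v)$, let $\rho_\sigma(u)=j$ if $u\in L_j$, and $\rho_\sigma(u)=k$ if $u$ lies in no layer of $\sigma$. Then $\rho_\sigma$ is a ranked interpretation and $\view{\rho_\sigma}v=\sigma$.

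\begin{definition}[Relation $\vle$]
We write $\sigma'\vle\sigma$ if $\sigma'$ and $\sigma$ have the same subject and $\rho_{\sigma'}\leq\rho_\sigma$. We write $\sigma'\vlt\sigma$ if in addition $\sigma'\neq\sigma$.
\end{definition}

This is a partial order, and if $\sigma'\vle\sigma$ then the rank of $\sigma'$ is at most that of $\sigma$. Since $\rho_{\view Rv}(u)=\min(R(u),R(v))$, we have
\begin{equation}\label{eq:mono}
R'\leq R\ \text{ and }\ v\in\U^R\quad\text{imply}\quad\view{R'}v\vle\view Rv.
\end{equation}

\begin{definition}[LPT-entailment]
$\KB$ \textbf{LPT-entails} $\alpha$ if $R_\sigma\Vdash\alpha$ for every $\vle$-minimal $\sigma\in\sem\KB$. That is, $F_\LPT(A)=\bigcup\{\dn\sigma\mid\sigma\in\min_{\vle}A\}$.
\end{definition}

\begin{example}\label{ex:birds}
Read $\fly$ as ``flies'' and $\swim$ as ``swims''. Let
\[
\KB_0=\{\typ\top\to\fly,\ \typ\neg\fly\to\typ\swim\},\qquad \KB_1=\KB_0\cup\{\fly\vee\swim\}.
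\]
$\KB_0$ is the knowledge base used in the impossibility proof of~\cite{BCMV19}, and $\KB_1$ is the one from our introduction. Let $X$ be the set of $(\fly\wedge\neg\swim)$-valuations and $Y$ the set of $\swim$-valuations.

If some $\neg\fly$-valuation is possible in a model of $\KB_0$, the lowest such valuations satisfy $\typ\swim$ and have positive rank. The bottom layer is then contained in $X$. So the minimal views of $\sem{\KB_1}$ are the rank~$0$ views of the $\fly$-valuations, and the views $(X;v)$ with $v$ satisfying $\neg\fly\wedge\swim$. Hence $\KB_1$ LPT-entails $\fly\to\typ\top$ and does not LPT-entail $\fly$.

By the same remark, $(X,Y)$ is a $\leq$-minimal model of $\KB_1$. So $\fly\to\typ\top$ is not PT-entailed.
\end{example}

The next lemma says that distributive choice functions satisfy Conditionalisation at their $\sqsubseteq$-maximal views.

\begin{lemma}\label{lem:top}
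Let $F$ be a distributive choice function and let $\sigma$ be $\sqsubseteq$-maximal in $F(A)$. Then $\sigma\in F(B)$ for every closed $B$ with $\sigma\in B\subseteq A$.
\end{lemma}
\begin{proof}
The set $C=F(A)\setminus\{\sigma\}$ is closed, and $F(A)\subseteq B\cup C\subseteq A$. Hence $\sigma\in F(A)=F(B\cup C)\subseteq F(B)\cup F(C)$. But $F(C)\subseteq C$ does not contain $\sigma$.
\end{proof}

\begin{lemma}\label{lem:defeat}
Let $F$ be a distributive extension of rational closure. If $\sigma'\vlt\sigma$, then $\sigma\notin F(\dn\sigma\cup\dn\sigma')$.
\end{lemma}
\begin{proof}
$F$ satisfies Cases, so Lemma~\ref{lem:domination} applies. Let $\sigma=(L_0,\dots,L_{k-1};v)$ and let $\sigma'$ have rank $j$. We use induction on $k-j$.

If $j=k$, then $R_{\sigma'}\leq R_\sigma$. By Lemma~\ref{lem:domination}, $F(\dn\sigma\cup\dn\sigma')\subseteq\dn\sigma'$, and this set does not contain $\sigma$.

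Suppose $j<k$, and put
\[
\tau=(L_0,\dots,L_{k-2};v),\qquad R=(L_0,\dots,L_{k-2},L_{k-1}\cup\{v\}).
\]
Then $R\leq R_\sigma$ and $V(R)=(\dn\sigma\cup\dn\tau)\setminus\{\sigma\}$. By Lemma~\ref{lem:domination},
\begin{equation}\label{eq:onestep}
\sigma\notin F(\dn\sigma\cup\dn\tau).
\end{equation}
Since $\rho_\tau=\min(\rho_\sigma,k-1)$ and $\rho_{\sigma'}$ is bounded by $j\leq k-1$, we have $\sigma'\vle\tau$. If $\sigma'=\tau$ we are done. Otherwise $\tau\notin F(\dn\tau\cup\dn\sigma')$ by the induction hypothesis.

Let $C=\dn\sigma\cup\dn\tau\cup\dn\sigma'$. Distribution applied to $C=(\dn\sigma\cup\dn\tau)\cup\dn\sigma'$, together with~\eqref{eq:onestep}, gives $\sigma\notin F(C)$. Applied to $C=\dn\sigma\cup(\dn\tau\cup\dn\sigma')$, it gives $\tau\notin F(C)$. Now $C\setminus\{\tau\}=\dn\sigma\cup\dn\sigma'$, so (Cum) yields $F(\dn\sigma\cup\dn\sigma')=F(C)$, which does not contain $\sigma$.
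\end{proof}

\begin{corollary}\label{cor:topmin}
If $F$ is a distributive extension of rational closure, every $\sqsubseteq$-maximal member of $F(A)$ is $\vle$-minimal in $A$.
\end{corollary}
\begin{proof}
If $\sigma$ is such a member and $\sigma'\vlt\sigma$ with $\sigma'\in A$, then Lemma~\ref{lem:top} with $B=\dn\sigma\cup\dn\sigma'$ contradicts Lemma~\ref{lem:defeat}.
\end{proof}

\begin{theorem}\label{thm:LPT}
LPT-entailment is the weakest distributive extension of rational closure. It also satisfies P7.
\end{theorem}
\begin{proof}
If $F_\LPT(A)\subseteq B\subseteq A$, then $A$ and $B$ have the same $\vle$-minimal views, which gives (Cum). A minimal view of $A\cup B$ is minimal in $A$ or in $B$, which gives Distribution.

Let $\KB$ be conditional and let $\sigma\in\sem\KB$ have subject $v$. Then $R^\rc_\KB\leq R_\sigma$, so $\view{R^\rc_\KB}v\vle\sigma$ by~\eqref{eq:mono}. Hence $F_\LPT(\sem\KB)=V(R^\rc_\KB)$, which gives P7 and P11.

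Finally, let $F$ be a distributive extension of rational closure. Every member of $F(A)$ is $\sqsubseteq$-below a $\sqsubseteq$-maximal one. By Corollary~\ref{cor:topmin}, $F(A)\subseteq F_\LPT(A)$.
\end{proof}

Generalised Strict Entailment bounds an operator from the other side, and the two bounds coincide.

\begin{theorem}\label{thm:LPTunique}
LPT-entailment is the strongest operator satisfying P1--P3 and P12. It is therefore the only distributive extension of rational closure satisfying P12.
\end{theorem}
\begin{proof}
A sentence is inert iff the set of views at which it is false is downward closed under $\vle$. The ``if'' direction follows from~\eqref{eq:mono}. For ``only if'', apply the definition of inertness to $\rho_{\sigma'}\leq\rho_\sigma$.

If an inert sentence is false at some view of $A$, it is thus false at a minimal one. So LPT-entailment satisfies P12.

Let $F$ be a choice function satisfying P12, and let $\sigma$ be $\vle$-minimal in $A$. The sentence $\alpha=\bigwedge_{\tau\vle\sigma}\neg\delta_\tau$ is inert and is not in $\Th(A)$. By P12 it is not in $\Th(F(A))$. So $F(A)$ contains some $\tau\vle\sigma$, and $\tau=\sigma$ by minimality. As $F(A)$ is closed, $F_\LPT(A)\subseteq F(A)$. The last claim follows with Theorem~\ref{thm:LPT}.
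\end{proof}

In particular LPT-entailment satisfies P1--P4 and P7--P10, which is the whole list that PT-entailment satisfies in~\cite{BCMV19}. By Example~\ref{ex:birds} and Theorem~\ref{thm:LPT}, PT-entailment is not distributive.

\section{The representation theorem}\label{sec:rep}

We now describe the whole class of distributive extensions of rational closure. We require that they \emph{preserve satisfiability}, meaning that $\Cn(\KB)$ is satisfiable whenever $\KB$ is. For choice functions this says that $F(A)\neq\emptyset$ whenever $A\neq\emptyset$.

\begin{definition}[Typicality order]
A \textbf{typicality order} is a linear order on the set of all views that extends $\vle$. Given a set $\Ord$ of typicality orders, $\Cn_\Ord(\KB)$ consists of the $\alpha$ such that $R_\sigma\Vdash\alpha$ whenever $\sigma$ is the least member of $\sem\KB$ in some order of $\Ord$.
\end{definition}

\begin{theorem}\label{thm:rep}
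An operator is a distributive extension of rational closure that preserves satisfiability if and only if it equals $\Cn_\Ord$ for some non-empty set $\Ord$ of typicality orders.
\end{theorem}
\begin{proof}
$\Cn_\Ord$ is given by $F_\Ord(\emptyset)=\emptyset$ and, for $A\neq\emptyset$, by $F_\Ord(A)=\bigcup_{\prec\in\Ord}\dn\min_\prec A$. It preserves satisfiability. If $F_\Ord(A)\subseteq B\subseteq A$, each order has the same least element in $A$ and in $B$, which gives (Cum). The least element of $A\cup B$ is the least element of $A$ or of $B$, which gives Distribution. Since $\min_\prec A$ is $\vle$-minimal in $A$, we have $F_\Ord(A)\subseteq F_\LPT(A)$, which gives P11.

Conversely, let $F$ have the stated properties. Let $\Ord$ be the set of typicality orders $\prec$ such that $\min_\prec B\in F(B)$ for every non-empty closed $B$. Then $F_\Ord(A)\subseteq F(A)$ for all $A$. Fix a closed $A\neq\emptyset$ and a $\sqsubseteq$-maximal $\sigma\in F(A)$. It suffices to find ${\prec}\in\Ord$ with $\min_\prec A=\sigma$, since this shows both that $\Ord\neq\emptyset$ and that $F(A)\subseteq F_\Ord(A)$.

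\emph{An elimination sequence.} This step adapts a construction of Danilov~\cite{Dan21}. Let $B_0$ be the set of all views. As long as $B_i\neq\emptyset$, choose a $\sqsubseteq$-maximal $\tau_i\in F(B_i)$ and put
\[
B_{i+1}=\{\tau\in B_i\mid \tau_i\not\sqsubseteq\tau\}.
\]
The sets $B_i$ are closed and strictly decreasing, so the process ends with some $B_{m+1}=\emptyset$.

We make the choices as follows. Initially, while $F(B_i)\not\subseteq A$, we take $\tau_i\notin A$. Because $A$ is closed, this is possible and it preserves the inclusion $A\subseteq B_i$. Since $A\neq\emptyset$, we reach an index $t$ with $F(B_t)\subseteq A\subseteq B_t$. Then $F(B_t)=F(A)$, and we take $\tau_t=\sigma$. Later choices are arbitrary.

\emph{The order.} For $i\leq m$ let $X_i=\{\tau\mid\tau\vle\tau_l\text{ for some }l\leq i\}$, and let $X_{m+1}$ be the set of all views. These sets are increasing, and each is downward closed under $\vle$. List $X_0$, then $X_1\setminus X_0$, and so on, each block in an order that respects $\vle$. The result is a typicality order $\prec$ in which every $X_i$ is an initial segment.

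Let $B\neq\emptyset$ be closed, and let $i$ be the largest index with $B\subseteq B_i$. Since $B\not\subseteq B_{i+1}$, the set $B$ contains a view $\sqsubseteq$-above $\tau_i$. So $\tau_i\in B$, and $\tau_i\in F(B)$ by Lemma~\ref{lem:top}.

We claim that $B\cap X_i=\{\tau_i\}$. Suppose $\tau\in B$ and $\tau\vle\tau_l$ with $l\leq i$. Then $\tau\in B_l$, and $\tau_l$ is $\vle$-minimal in $B_l$ by Corollary~\ref{cor:topmin}. So $\tau=\tau_l$. As $\tau_l\notin B_{l+1}$, this forces $l=i$.

Hence $\min_\prec B=\tau_i\in F(B)$, and ${\prec}\in\Ord$. For $B=A$ the index $i$ is $t$, so $\min_\prec A=\sigma$.
\end{proof}

By Theorem~\ref{thm:LPT}, the set of all typicality orders represents LPT-entailment.

\section{LM-entailment}\label{sec:LM}

We now turn to the other side of the impossibility result. Among the many operators of Theorem~\ref{thm:rep}, just one satisfies P5 and P9.

\begin{theorem}\label{thm:LM}
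LM-entailment satisfies Conditionalisation, and it is the only distributive extension of rational closure satisfying P5 and P9.
\end{theorem}
\begin{proof}
LM-entailment is given by $F_\LM(A)=V(G^A)$. If $V(G^A)\subseteq B\subseteq A$, then $G^B=G^A$ by~\eqref{eq:greedy}, which gives (Cum). P6 and hence P5 hold by definition, and P9 and P11 follow from Observation~\ref{obs:rc}. If $\sigma\in V(G^A)\cap B$, then $\dn\sigma\subseteq A\cap B$. The layers of $\sigma$ are then also the first layers of $G^{A\cap B}$, so $\sigma\in V(G^{A\cap B})$. This is Conditionalisation.

Let $F$ be a distributive extension of rational closure satisfying P5 and P9. We first show that, for every ranked interpretation $R$ and closed $C$,
\begin{equation}\label{eq:full}
F(C)\subseteq V(R)\subseteq C\quad\text{implies}\quad F(C)=V(R).
\end{equation}
By Lemma~\ref{lem:skeleton} in the appendix, $R=R^\rc_\KB$ for some conditional $\KB$. P11 gives $F(\sem\KB)\subseteq V(R)$. For $v\in\U^R$ the sentence $\neg\bar v$ is not a ranked consequence of $\KB$, so by P9 some view in $F(\sem\KB)$ has subject $v$. Hence $F(\sem\KB)=V(R)$. Two uses of (Cum) give $F(C)=F(V(R))=F(\sem\KB)=V(R)$.

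Fix a closed set $A$ and let $G=G^A=(G_0,\dots,G_{n-1})$. Let $W$ consist of $V(G)$ and of all views whose layers begin with $G_0,\dots,G_{j-1},L$ for some $j<n$ and $\emptyset\neq L\subsetneq G_j$. Then $W$ is closed, and $V(G)\subseteq A\subseteq W$ by~\eqref{eq:greedy}. It suffices to prove $F(W)\subseteq V(G)$. For then $F(W)=V(G)$ by~\eqref{eq:full}, and $F(A)=V(G)$ by (Cum).

A \emph{detour at level $j$} is a view
\[
(G_0,\dots,G_{j-1},G_j\setminus\{x\};v)\quad\text{with } x\in G_j \text{ and } G(v)>j.
\]
Every $\vle$-minimal member of $W$ outside $V(G)$ is a detour. Indeed, take a view with subject $v$ whose layers begin with $G_0,\dots,G_{j-1},L$, where $L\subsetneq G_j$. If it has further layers, delete them. Otherwise, if $v\in G_j$, pass to $\view Gv$. Otherwise, if $G_j\setminus L$ has two or more elements, add one of them to $L$. Each of these operations yields a $\vlt$-smaller member of $W$.

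All views strictly $\sqsubseteq$-below a detour lie in $V(G)$. So, by Theorem~\ref{thm:LPT}, every member of $F(W)$ lies in $V(G)$ or is a detour.

Suppose $F(W)$ contains a detour, and take one, $\sigma=(G_0,\dots,G_{j-1},G_j\setminus\{x\};v)$, with $j$ least. Then the members of $F(W)$ of rank at most $j$ lie in $V(G)$. Those of higher rank have layers beginning with $G_0,\dots,G_{j-1},L$, where $\emptyset\neq L\subseteq G_j$.

\emph{Case 1: $\view Gx\notin F(W)$.} As $F(W)$ is closed, none of these sets $L$ contains $x$. So every member of $F(W)$ of rank above $j$ is a detour with the same layers as $\sigma$. Let $R=(G_0,\dots,G_{j-1},G_j\setminus\{x\},M)$, where $M$ contains all remaining valuations. Then $F(W)\subseteq V(R)\subseteq W$. By~\eqref{eq:full}, $\view Rx\in F(W)$. But $\view Rx$ is neither in $V(G)$ nor a detour, a contradiction.

\emph{Case 2: $\view Gx\in F(W)$.} Let $\alpha=\bar v\vee\bigvee_{u\in G_j}\bar u$ and $\beta=\bar v\vee\bar x$. Every member of $F(W)$ with subject $v$ has rank above $j$, and so has an $\alpha$-valuation in its layer $j$. Hence $\typ\alpha\to\neg\bar v$ belongs to $\Th(F(W))$. The sentence $\typ\alpha\to\neg\beta$ does not, since it is false at $\view Gx$. By (RM), $\typ(\alpha\wedge\beta)\to\neg\bar v$ belongs to $\Th(F(W))$. But this sentence is false at $\sigma$, a contradiction.
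\end{proof}

So adding Distribution alone to the postulates that Booth et al.\ verified for LM-entailment characterises it.

\begin{corollary}\label{cor:LM}
LM-entailment is the only operator satisfying P1--P3, P6, P7 and Distribution.
\end{corollary}
\begin{proof}
LM-entailment satisfies these postulates. Conversely, a ranked interpretation is determined by the propositional conditionals that hold in it~\cite[proof of Proposition 6.1]{BCMV19}. So under P6 and P7, for conditional $\KB$, the set $\Cn(\KB)$ consists of the sentences that hold in $R^\rc_\KB$. This gives P9 and P11, and P6 gives P5. Now apply Theorem~\ref{thm:LM}.
\end{proof}

\section{Making sense of the three rules}\label{sec:sense}

One might wish to adopt the strongest of the three rules. It turns out to force most of LM-entailment, without any appeal to Rational Monotonicity.

Call a view in a closed set $A$ \emph{near-greedy} if its layers, with the possible exception of the last, are the first layers of $G^A$. Define \emph{LM$'$-entailment} by letting $F_{\LM'}(A)$ be the set of near-greedy views that are $\vle$-minimal in $A$.

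\begin{theorem}\label{thm:cond}
LM$'$-entailment is the weakest extension of rational closure satisfying Conditionalisation. No extension of rational closure satisfies both Conditionalisation and P8.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:cond}.
\end{proof}

Our theorems place PT-, LPT-, LM$'$- and LM-entailment in increasing order of strength, and each step is strict. Example~\ref{ex:birds} separates the first two, and P8 separates the middle two. For the last two, the LM-minimum of $\KB_0$ has the $\fly$-valuations as its only layer, so $\KB_0$ LM-entails $\fly$. It does not LM$'$-entail $\fly$, because the views $(X;v)$ of Example~\ref{ex:birds} are near-greedy and minimal in $\sem{\KB_0}$. All four operators agree on conditional knowledge bases, so by Theorem~\ref{thm:LM} only the last satisfies P5.

\begin{center}
\begin{tabular}{|l|c|c|c|c|c|}
\hline
 & Cases & Distribution & Conditionalisation & P8 & P5\\ \hline
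PT & yes & no & no & yes & no\\
LPT & yes & yes & no & yes & no\\
LM$'$ & yes & yes & yes & no & no\\
LM & yes & yes & yes & no & yes\\ \hline
\end{tabular}
\end{center}

Distribution is thus the strongest of the three rules that is available on both sides of the impossibility result. It is also the weakest of them for which our uniqueness results hold.

\begin{example}
PT-entailment satisfies Cases and P12, since an inert sentence that fails in some model fails in a minimal one. So Cases cannot replace Distribution in Theorem~\ref{thm:LPTunique}.

Nor can it in Theorem~\ref{thm:LM}. Order the ranked interpretations linearly, preferring first a larger bottom layer by cardinality, then a larger number of possible valuations, and breaking ties by a fixed linear extension of $\leq$. This order extends $\leq$. Reasoning in the best model of $\KB$ satisfies P1--P7, P9--P11 and Cases. Now take distinct valuations $a,b,c,d$, and let $R_1=(\{a\},\{b,c\})$ and $R_2=(\{a\},\{b\},\{c,d\})$. On $V(R_1)\cup V(R_2)$ this operator selects $R_2$, whereas the LM-minimum is $R_1$.
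\end{example}

\begin{example}
P12 cannot be replaced by P8 and P10 in Theorem~\ref{thm:LPTunique}. Write $\sigma'<\sigma$ if $\sigma'\vlt\sigma$, or if $\sigma'$ has the same subject as $\sigma$ and smaller rank. Use this order in place of $\vlt$ in the definition of $F_\LPT$. As in the proof of Theorem~\ref{thm:LPT}, the result is a distributive extension of rational closure satisfying P7. It keeps a view for every subject and keeps all views of rank $0$, so it satisfies P8 and P10. On $\dn(\{a\};d)\cup\dn(\{b\},\{c\};d)$ it discards $(\{b\},\{c\};d)$, which $F_\LPT$ keeps.
\end{example}

\section{Related work}\label{sec:related}

PTL is due to Booth, Meyer and Varzinczak~\cite{BMV12}. The postulates P1--P10, LM-entailment, PT-entailment and the layer-by-layer construction~\eqref{eq:greedy} are those of Booth et al.~\cite{BCMV19}. They build on the descriptions of rational closure by Booth and Paris~\cite{BP98} and by Giordano et al.~\cite{GGOP15}. Pointwise minimisation of ranks, which goes back to Pearl~\cite{Pearl90}, is a definition in that literature. Theorem~\ref{thm:PT} derives it for all of PTL from its restriction to conditional knowledge bases. P11 is a form, for PTL, of Lehmann and Magidor's thesis~\cite{LM92} that a reasonable entailment should include rational closure.

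Paterson-Jones, Casini and Meyer~\cite{PCM20} study Boolean combinations of conditionals. They show that this logic is more expressive than PTL, because it can characterise single ranked interpretations, and they adapt the entailments of~\cite{BCMV19} to it. The theories of their logic form a Boolean algebra, so our three rules coincide there. The theories of PTL form a distributive lattice that is not Boolean, which leaves room for the rules to differ.

Distribution and Conditionalisation are studied for general inference operations by Makinson~\cite{Mak94} and by Freund and Lehmann~\cite{FL93}. The latter separate the two rules for infinite sets of classical premises. They prove a representation theorem for the stronger rule and remark on the lack of one for the weaker. In our setting the rules differ although there are only finitely many theories.

Theorem~\ref{thm:rep} belongs to the family of results that began with Aizerman and Malishevski's decomposition of path-independent choice functions into linear orders~\cite{AM81}. The closest is Danilov's theorem~\cite{Dan21} on choice functions over the ideals of a poset, from which we took the idea of the elimination sequence. Danilov assumes heredity, which is our Conditionalisation and fails for LPT-entailment. Lemma~\ref{lem:top} takes its place in our proof. The identification of the order $\vle$, and the uniqueness theorems, depend on the interaction with rational closure in Lemmas~\ref{lem:domination} and~\ref{lem:defeat}.

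\section{Conclusion}\label{sec:conclusion}

We have shown that, over a finite vocabulary, the forms of entailment proposed for PTL can be derived from rational closure and general rules of non-monotonic inference. Cumulativity and reasoning by cases generate exactly PT-entailment. Distribution yields a class of operators with a simple semantics in terms of linear orders. In that class, Conditional Rationality with Conditional Strict Entailment singles out LM-entailment, and Generalised Strict Entailment singles out LPT-entailment. The conjecture of Booth et al.\ that PTL has two distinguished forms of entailment is thus correct once their postulates are supplemented and PT-entailment is replaced by its local version.

We have not studied the computational complexity of LPT-entailment. Our proofs also use nested typicality to define arbitrary closed sets of views, so they do not apply as they stand to operators defined only on sentences without nesting. In description and modal logics, truth at a point can depend on points of higher rank. Finding the right replacement for views there seems to be the next step.

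\appendix

\section{Proof of Lemma~\ref{lem:domination}}\label{app:domination}

Let $G=(G_0,\dots,G_{n-1})$ and $R$ be ranked interpretations, and let $v\in\U^R$. Put
\[
h_R(v)=\begin{cases}0&\text{if }R(v)=0,\\ 1+\max\{G(u)\mid R(u)<R(v)\}&\text{otherwise.}\end{cases}
\]
We say that $R$ \emph{leaps over $G$ at $v$} if $G(v)>h_R(v)$. For fixed $G$ this depends only on $\view Rv$.

For $0\leq i\leq n$, let $\gamma_i\in\Lang$ be true exactly at the valuations of $G$-rank $i$, so that $\gamma_n$ is unsatisfiable. Let $\gamma_{\geq i}\in\Lang$ be true exactly at those of $G$-rank at least $i$, including $\infty$. The \emph{skeleton} of $G$ is the conditional knowledge base
\[
\Sk(G)=\{\typ\gamma_{\geq i}\to\gamma_i\mid 0\leq i\leq n\}.
\]

\begin{lemma}\label{lem:skeleton}
The models of $\Sk(G)$ are the interpretations that do not leap over $G$ anywhere, and $R^\rc_{\Sk(G)}=G$. If $F$ is an extension of rational closure and $R$ does not leap over $G$, then $F(V(R)\cup V(G))\subseteq V(G)$.
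\end{lemma}
\begin{proof}
The $i$-th sentence of $\Sk(G)$ is false at $v$ iff $h_R(v)\leq i<G(v)$. A finite value of $h_R(v)$ is at most $n$. So some sentence of $\Sk(G)$ is false at $v$ iff $R$ leaps at $v$.

$G$ does not leap over itself. If $R$ does not leap over $G$, then $G(v)\leq h_R(v)\leq R(v)$ for $v\in\U^R$, by induction on $R(v)$. So $G$ is the $\leq$-least model of $\Sk(G)$.

For the last claim, P11 gives
\[
F(\sem{\Sk(G)})\subseteq V(G)\subseteq V(R)\cup V(G)\subseteq\sem{\Sk(G)},
\]
and (Cum) applies.
\end{proof}

The interpretations above $G$ may leap over it, so $\Up(G)$ is in general larger than $\sem{\Sk(G)}$. We remove the leaps in stages, starting with the highest.

\begin{proof}[Proof of Lemma~\ref{lem:domination}]
For $0\leq g\leq n$, say that $R$ is \emph{$g$-good} if $G\leq R$ and $R$ does not leap over $G$ at any $v$ with $G(v)>g$. This is a condition on each view of $R$ separately. So $B_g=\{\sigma\mid R_\sigma\text{ is $g$-good}\}$ is closed, and its models are the $g$-good interpretations. We have
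\[
\sem{\Sk(G)}=B_0\subseteq B_1\subseteq\dots\subseteq B_n=\Up(G).
\]
We shall prove that $F(B_g)\subseteq B_{g-1}$ for $1\leq g\leq n$. Then (Cum) gives $F(B_g)=F(B_{g-1})$, and hence $F(\Up(G))=F(B_0)\subseteq V(G)$. If $V(G)\subseteq A\subseteq\Up(G)$, one more use of (Cum) gives $F(A)=F(\Up(G))\subseteq V(G)$, as required.

Let $R=(L_0,\dots,L_{m-1})$ be $g$-good but not $(g-1)$-good. Then $R$ leaps over $G$ at some $v\in L_k$ with $G(v)=g$. We have $k\geq g\geq1$, and every valuation in $L_0\cup\dots\cup L_{k-1}$ has $G$-rank at most $g-2$. Choose $w$ with $G(w)=g-1$. Then $R(w)\geq k$, where $R(w)=\infty$ is allowed.

Form $R'$ by moving $w$ into the layer $L_{k-1}$, and deleting its former layer if that becomes empty. The valuations other than $w$ are ordered in $R'$ as in $R$, and every layer of $R'$ contains a valuation other than $w$.

\emph{Claim 1: $R'$ is $(g-1)$-good.} If $R'(u)<k$, then $G(u)\leq g-1$, so a leap at $u$ is permitted. Also $G(u)\leq R'(u)$: for $u\neq w$ the rank is unchanged, and $G(w)=g-1\leq k-1$.

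Now let $k\leq R'(u)<\infty$. The valuations below $u$ in $R'$ are those below $u$ in $R$, together with $w$. So $h_{R'}(u)=\max(h_R(u),g)$. Since $R$ is $g$-good, $G(u)\leq h_R(u)$ or $G(u)\leq g$. Hence $R'$ does not leap over $G$ at $u$. By induction on $R'(u)$ we also get $G(u)\leq h_{R'}(u)\leq R'(u)$.

\emph{Claim 2: $R$ does not leap over $R'$.} Let $u\in\U^R$, so that $R'(u)$ is finite. If $R'(u)=0$ there is no leap at $u$. Otherwise we need some $u'$ with $R(u')<R(u)$ and $R'(u')\geq R'(u)-1$. If $u=w$, take any $u'\in L_{k-1}$. If $u\neq w$, take any $u'\neq w$ in the layer of $R'$ immediately below $u$.

By Claim 2, Lemma~\ref{lem:skeleton} and Claim 1,
\[
F(V(R)\cup V(R'))\subseteq V(R')\subseteq B_{g-1}.
\]
Consider $B_{g-1}$ together with the sets $V(R)\cup V(R')$, one for each $R$ as above. These are finitely many closed subsets of $B_g$, and every model of $B_g$ is a model of one of them. By Cases, $F(B_g)\subseteq B_{g-1}$.
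\end{proof}

\section{Proof of Theorem~\ref{thm:cond}}\label{app:cond}

Throughout, $A$ is closed and $G=G^A=(G_0,\dots,G_{n-1})$.

\subsection{LM$'$-entailment satisfies the postulates}

Let $\sigma'\vle\sigma$ be views in $A$. Suppose that the first $m$ layers of $\sigma$ are $G_0,\dots,G_{m-1}$, and let $\sigma'=(L'_0,\dots,L'_{k'-1};v)$. We show by induction that $L'_i=G_i$ for $i<\min(m,k')$. Given the claim below $i$, we have $L'_i\subseteq G_i$ by~\eqref{eq:greedy}. Conversely, each $u\in G_i$ has $\rho_{\sigma'}(u)\leq i<k'$ and lies in no earlier layer, so $u\in L'_i$.

Two facts follow. First, every member of $A$ that is $\vle$-below a near-greedy view is near-greedy. Second, each $\view Gv$ is $\vle$-minimal in $A$: a member of $A$ that is $\vle$-below it has the form $(G_0,\dots,G_{k'-1};v)$, and then $v\in G_{k'}$. Hence
\[
V(G)\subseteq F_{\LM'}(A)\subseteq F_\LPT(A).
\]
The views strictly $\sqsubseteq$-below a near-greedy view lie in $V(G)$, so $F_{\LM'}(A)$ is closed. The second inclusion gives P11.

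For (Cum), let $F_{\LM'}(A)\subseteq B\subseteq A$. Then $G^B=G$, and every member of $F_{\LM'}(A)$ is near-greedy and minimal in $B$. A near-greedy view in $B$ that is not minimal in $A$ lies strictly $\vle$-above a minimal view of $A$. That view is near-greedy and so lies in $B$. Hence $F_{\LM'}(B)=F_{\LM'}(A)$.

For Conditionalisation, let $\sigma\in F_{\LM'}(A)\cap B$. As $\dn\sigma\subseteq A\cap B$, the layers of $\sigma$ other than the last are also the first layers of $G^{A\cap B}$. And $\sigma$ is still minimal in $A\cap B$. So $\sigma\in F_{\LM'}(A\cap B)$.

\subsection{It is the weakest such operator}

Let $F$ be an extension of rational closure satisfying Conditionalisation. For every closed $C$,
\begin{equation}\label{eq:allmin}
\text{every member of $F(C)$ is $\vle$-minimal in $C$.}
\end{equation}
For if $\sigma\in F(C)$ and $\sigma'\vlt\sigma$ with $\sigma'\in C$, Conditionalisation gives $\sigma\in F(\dn\sigma\cup\dn\sigma')$, contrary to Lemma~\ref{lem:defeat}.

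It remains to show that the members of $F(A)$ are near-greedy. Suppose one is not, and let $j$ be the first index at which its layers differ from those of $G$. It has rank at least $j+2$. As $F(A)$ is closed, it contains a view
\[
\sigma=(G_0,\dots,G_{j-1},L,M;v)\quad\text{with } L\subsetneq G_j.
\]
Choose $x\in G_j\setminus L$. Every view $\tau$ with subject $x$ whose layers begin with $G_0,\dots,G_{j-1},L$ satisfies $\view Gx\vlt\tau$. By~\eqref{eq:allmin}, no such $\tau$ lies in $F(C)$ for any closed $C\supseteq A$. Since $\dn\sigma\subseteq F(A)$, it follows that $x\notin M$ and $x\neq v$. So we can form the views
\[
\tau_1=(G_0,\dots,G_{j-1},L;x),\qquad \tau_2=(G_0,\dots,G_{j-1},L,M\cup\{x\};v).
\]
The set $C=A\cup\{\tau_1,\tau_2\}$ is closed. We have just seen that $\tau_1\notin F(C)$, and $\tau_1\sqsubseteq\tau_2$ gives $\tau_2\notin F(C)$. Hence $F(C)\subseteq A\subseteq C$, and by (Cum), $\sigma\in F(A)=F(C)$. But $\tau_2\vlt\sigma$, contrary to~\eqref{eq:allmin}. Therefore $F(A)\subseteq F_{\LM'}(A)$.

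\subsection{Failure of Strict Entailment}

Consider $\KB_0$ from Example~\ref{ex:birds}. Its LM-minimum has a single layer, so by~\eqref{eq:greedy} its near-greedy views have rank at most $1$. In a model of $\KB_0$, a $\neg\fly$-valuation cannot have rank $0$. At rank $1$ it satisfies $\typ\neg\fly$ and hence $\swim$. So $\KB_0$ LM$'$-entails $\fly\vee\swim$, and every extension of rational closure satisfying Conditionalisation draws this conclusion.

However, let $a$, $b$ and $c$ satisfy $\fly\wedge\neg\swim$, $\neg\fly\wedge\swim$ and $\neg\fly\wedge\neg\swim$ respectively. Then $(\{a\},\{b\},\{c\})$ is a model of $\KB_0$. So $\fly\vee\swim\notin\Cn_0(\KB_0)$, and P8 fails. \qed

\end{document}
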